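\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\qed{\hfill$\diamondsuit$\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\CH}{{\cal H}}
\newcommand{\CM}{{\cal M}}
\newcommand{\CG}{{\cal G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\spn}{{\rm span}}

\begin{document}

\begin{frontmatter}
\title{The Irreducible Error of Functional Canonical Correlation Analysis in the Reproducing Kernel Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The canonical weight functions of a stochastic process belong to the reproducing kernel Hilbert space (RKHS) of its unknown covariance. We determine how well they can be estimated in the norm of that space. For any second order law that is known up to a rotation, the best attainable limiting error is the distance from the weight function to the closed span of those sample paths that lie in the RKHS. For Gaussian processes it follows that no estimator can be relied on to produce even one nonzero element of the RKHS, whatever the sample size. We also identify the weaker spectral norms in which consistency is possible. When the RKHS norm of a Gaussian process is regularized to have effective dimension $d_n$, with $d_n/n\to\tau$, the minimax risk converges to $\tau/(1+\tau)$.
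\end{abstract}

\begin{keyword}
Canonical Correlation; Reproducing Kernel Hilbert Spaces; Sample Paths; Minimax Risk; Invariance; Regularization\\

{\it AMS Subject Classification:} Primary 62H20 \sep 62C20 \sep 60G17 \sep 46E22
\end{keyword}
\end{frontmatter}

\section{Introduction}

Canonical correlation analysis (Hotelling \cite{Hotelling}) describes the dependence between two random vectors through pairs of maximally correlated linear combinations. When the vectors are replaced by stochastic processes $X_1$ and $X_2$, the covariance operators have no bounded inverses, and this causes two difficulties. The sample problem degenerates unless it is regularized (Leurgans et al.\ \cite{LMS}), and the population problem need not have a solution in $L^2$ (He et al.\ \cite{HMW}). Eubank and Hsing \cite{EH} removed the second difficulty by placing the weight functions in the reproducing kernel Hilbert space (RKHS) $\CH(K_1)$ of the covariance kernel, where they are eigenfunctions of an operator $TT^*$. King \cite{King} combined this formulation with Tikhonov and truncated singular value decomposition (TSVD) regularization. He regards the resulting estimators as operators on $\CH(K_1)$ that approximate $TT^*$, and he studies their eigenfunctions in the RKHS inner product.

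The space $\CH(K_1)$, however, is as unknown as the covariance that defines it. We therefore ask whether {\em any} estimator can converge to the canonical weights in the RKHS norm. The usual estimators are linear combinations of sample paths, and Gaussian paths lie outside their own RKHS. One might expect smoothing to cure this. We show that it does not, even when the eigenvalues, the canonical correlations and the joint law of the principal component scores are all known. The only elements of the RKHS that a statistician can be sure to produce are combinations of observed paths that already lie in it. This leads to an exact formula for the smallest attainable error.

Section 2 fixes notation, and Section 3 formulates the problem and compares it with earlier work. Section 4 proves a general theorem that confines arbitrary statistics to the span of the data. Section 5 derives the error formula, together with its counterpart for $TT^*$. In Section 6 we show that the Tikhonov and TSVD estimators are consistent in weaker norms, and in Section 7 we find the limiting minimax risk for regularized versions of the RKHS norm. Section 8 concludes, and an appendix contains a likelihood calculation.

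\section{Notation, definitions and assumptions}

Let $\CH_1$ and $\CH_2$ be real separable Hilbert spaces with $\dim\CH_1=\infty$. Let $X=(X_1,X_2)$ be a random element of $\CH_1\oplus\CH_2$ with law $P$, mean zero and $\E\|X\|^2<\infty$. Writing $(f\otimes g)h=\la f,h\ra g$, we put $S_i=\E[X_i\otimes X_i]$ and $S_{12}=\E[X_2\otimes X_1]$. As in \cite{King}, we take $S_1$ and $S_2$ to be injective. The eigenvalues of $S_1$ are $\lambda_1\ge\lambda_2\ge\cdots>0$, and its eigenvectors $\{\phi_j\}$ form a complete orthonormal system (CONS). The scores $Z_j=\lambda_j^{-1/2}\la X_1,\phi_j\ra$ are uncorrelated with unit variance. Independent copies of $X$ are denoted by $(X_{1a},X_{2a})$, $a\ge1$.

A {\em filter} is a function $\omega:(0,\lambda_1]\to[0,1]$. With $\omega_j=\omega(\lambda_j)$, it defines
\begin{equation}\label{norm}
\|h\|_\omega^2=\sum_{j=1}^\infty\frac{\omega_j}{\lambda_j}\la h,\phi_j\ra^2,
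\qquad \CH_\omega=\{h\in\CH_1:\|h\|_\omega<\infty\},
\end{equation}
and the effective dimension
$$d(\omega)=\sum_{j=1}^\infty\omega_j=\E\|X_1\|_\omega^2 .$$
The main case is $\omega\equiv1$, which gives the RKHS $\CH(K_1)={\rm Im}(S_1^{1/2})$ with its usual norm. The filters $(\lambda/\lambda_1)^{1-s}$, $0<s<1$, give the spaces ${\rm Im}(S_1^{s/2})$ between $\CH(K_1)$ and $\CH_1$. The Tikhonov filter $\lambda/(\lambda+\beta)$ and the TSVD filter $1\{\lambda>\beta\}$ give regularized versions of the RKHS norm.

We call $\omega$ {\em strong} if every $\omega_j$ is positive and $\omega_j/\lambda_j\to\infty$. The first two examples are strong. For a strong filter, $\CH_\omega$ is a separable Hilbert space containing $\CH(K_1)$, and its closed balls are compact in $\CH_1$.

\section{Canonical Correlation in the RKHS}

There is a unique contraction $R:\CH_2\to\CH_1$ with $S_{12}=S_1^{1/2}RS_2^{1/2}$ (Baker \cite{Baker}). We assume that $R$ is compact, with singular values $\rho_1\ge\rho_2\ge\cdots$ and left singular vectors $f_1,f_2,\ldots$. The operator $T:\CH(K_2)\to\CH(K_1)$ of Eubank and Hsing \cite{EH} is the image of $R$ under the isometries $S_i^{1/2}:\CH_i\to\CH(K_i)$. The canonical weight functions are
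$$\tilde f_k=S_1^{1/2}f_k,$$
and they are unit eigenfunctions of $TT^*$. Throughout we fix an index $k$ for which $\rho_k$ is positive and simple.

For an orthogonal operator $Q$ on $\CH_1$, let $P_Q$ be the law of $(QX_1,X_2)$. Our model is the family $\{P_Q\}$, with $P$ known and $Q$ unknown. Thus only the eigenfunctions of the first process are unknown, and a lower bound for this model applies to every model that contains it. The data are $(QX_{1a},X_{2a})$, $a\le n$. An estimator is any Borel function of the data, and it may depend on $P$.

Under $P_Q$ the weight function is $\pm Q\tilde f_k$, and the norm (\ref{norm}) becomes $\|Q^*\cdot\|_\omega$. The loss is therefore
\begin{equation}\label{loss}
L_\omega(h,Q)=\min_{\pm}\|Q^*h\pm\tilde f_k\|_\omega\in[0,\infty].
\end{equation}

The closest earlier work is that of Berrendero et al.\ \cite{BCC} on the RKHS linear model. This is the case $\CH_2=\mathbb R$, where the slope function is a multiple of $\tilde f_1$. They prove RKHS consistency for estimators built from the true kernel. For their estimator based on the sample covariance they prove $L^2$ consistency, and in their Section 4.2 they describe the difficulty of passing to the RKHS norm. The consistency theorem of Fukumizu et al.\ \cite{FBG} concerns $f_k$ and the canonical variables, so it does not address the loss (\ref{loss}).

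A separate literature asks whether sample paths belong to a given RKHS; see Driscoll \cite{Driscoll}, Luki\'c and Beder \cite{LB} and Steinwart \cite{Steinwart}. As noted in \cite{BCC}, such results can exclude a particular estimator, for example the sample cross-covariance. They do not constrain an estimator that smooths the paths. We know of no earlier result that applies to all estimators, or that computes the best attainable value of (\ref{loss}).

\section{Statistics and the Span of the Data}

A statistic that is equivariant under all rotations of $\CH_1$ takes its values in the span of the data. This elementary fact is closely related to representer theorems (Dinuzzo and Sch\"olkopf \cite{DS}, Warmuth et al.\ \cite{WKZ}). The theorem below assumes neither equivariance nor continuity. It says that, after a small random rotation, a statistic that leaves the span of the data also leaves a prescribed $\sigma$-compact set. The use of a nearly invariant prior comes from the Hunt--Stein theorem (see Bondar and Milnes \cite{BM}). Here a single prior must yield an exact conclusion, so we make it nearly invariant on a sequence of shrinking scales.

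Fix any CONS $\{e_j\}$ of $\CH_1$ and put $|A|=\sum_{i,j}|\la Ae_i,e_j\ra|$. This norm is submultiplicative and dominates the trace norm.

\begin{theorem}\label{span}
Let $V\subset\CH_1$ be a countable union of compact sets and let $\epsilon>0$. There is a random orthogonal operator $O$, with $|O-I|\le\epsilon$, such that for every $n$, all $x_1,\ldots,x_n\in\CH_1$ and every Borel map $h:\CH_1^n\to\CH_1$,
$$\Pr\big(O^*h(Ox_1,\ldots,Ox_n)\in V\setminus\spn\{x_1,\ldots,x_n\}\big)=0 .$$
\end{theorem}

\noindent Proof: Write $V=\bigcup_rC_r$ with $C_1\subset C_2\subset\cdots$ compact, and choose $\epsilon_r>0$ with $\prod_r(1+\epsilon_r)\le1+\epsilon$.

We first construct finite index sets $\emptyset=I_0\subset I_1\subset\cdots$. Given $I_{r-1}$, let $I_r'=I_{r-1}\cup\{r\}$ and $N_r=\#I_r'+r$. Let $\mu_r$ be Haar measure on the $N_r\times N_r$ orthogonal matrices, conditioned on $\{W:|W-I|<\epsilon_r\}$. Translation is continuous in $L^1$ of a compact group. Hence there is $\theta_r\in(0,1/r)$ such that right translation by $g$ changes the $\mu_r$-probability of any event by at most $1/r$ whenever $\|g-I\|\le r\theta_r$.

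The number $\theta_r$ has been fixed before the remaining $r$ indices are chosen. Since the tails of the expansions in $\{e_j\}$ vanish uniformly on $C_r$, we can now pick a set $J_r$ of $r$ indices outside $I_r'$ such that
\begin{equation}\label{far}
\sum_{j\in J_r}\la v,e_j\ra^2\le(\theta_r/r)^2\quad\text{for all }v\in C_r .
\end{equation}
Put $I_r=I_r'\cup J_r$. Regard $\mu_r$ as a law on the group $G_r$ of orthogonal operators that fix every $e_j$ with $j\notin I_r$.

Let $W_r\sim\mu_r$ be independent and put $O_r=W_r\cdots W_1$, with $O_0=I$. Then $|O_r-I|\le\epsilon$ and $|O_r-O_{r-1}|\le(1+\epsilon)\epsilon_r$. So $O_r$ converges to an orthogonal operator $O$ with $|O-I|\le\epsilon$.

If $g\in G_r$, replacing $O$ by $Og$ amounts to replacing $W_r$ by $W_rg'$, where $g'=O_{r-1}gO_{r-1}^*$. We have $g'\in G_r$ and $\|g'-I\|=\|g-I\|$. Conditioning on the other factors gives, for every Borel set $A$,
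\begin{equation}\label{inv}
\Pr(Og\in A)\ge\Pr(O\in A)-1/r\quad\text{if }g\in G_r\text{ and }\|g-I\|\le r\theta_r .
\end{equation}

Now fix $h$ and $x_1,\ldots,x_n$. Let $F$ be the span of the $x_a$, and put $v(Q)=Q^*h(Qx_1,\ldots,Qx_n)$. If $g$ fixes $F$ pointwise, then
\begin{equation}\label{stab}
v(Qg)=g^*v(Q).
\end{equation}
Since $F^\perp$ has finite codimension, the finite combinations of the $e_j$ that lie in $F^\perp$ are dense in it. The set $\{Q:v(Q)\in V\setminus F\}$ is therefore covered by countably many sets
$$A=\{Q:\ v(Q)\in C_l,\ |\la v(Q),u\ra|\ge1/l\},$$
where $l\ge1$ and $u\in F^\perp$ is a unit vector with finitely many nonzero coordinates. It suffices to show that each such set has probability zero.

Take $r>\max(n,4l)$ so large that $u\in\spn\{e_1,\ldots,e_r\}$. As $r>n$, there is a unit vector $\xi\in\spn\{e_j:j\in J_r\}$ orthogonal to $F$. It is also orthogonal to $u$. Let $g\in G_r$ be the rotation through the angle $\theta_r$ that turns $\xi$ towards $u$ and fixes $\{u,\xi\}^\perp$. Then $g$ fixes $F$ pointwise.

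We claim that the events $\{Og^p\in A\}$, $1\le p\le r$, are disjoint. Otherwise there are $Q$ and $1\le q<r$ with $Q\in A$ and $Qg^q\in A$. By (\ref{stab}),
$$\la v(Qg^q),\xi\ra=\cos(q\theta_r)\la v(Q),\xi\ra+\sin(q\theta_r)\la v(Q),u\ra .$$
By (\ref{far}), both inner products with $\xi$ are at most $\theta_r/r$ in absolute value. Since $\sin(q\theta_r)\ge\theta_r/2$, we obtain $\theta_r/(2l)\le2\theta_r/r$. This contradicts $r>4l$.

Applying (\ref{inv}) to $g,g^2,\ldots,g^r$ and summing gives $1\ge r\Pr(O\in A)-1$. Letting $r\to\infty$ completes the proof. \qed

The rotation need not destroy continuity of the paths. If $\CH_1=L^2[0,1]$ and $\{e_j\}$ is the trigonometric system, then $O-I$ is an integral operator whose kernel is continuous and bounded by $2\epsilon$.

\section{The Irreducible Error}

Throughout this section $\omega$ is a strong filter. We write $\pi$ for the law of the operator in Theorem \ref{span} with $V=\CH_\omega$ and any chosen $\epsilon>0$.

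Theorem \ref{span} leaves open the possibility that several rough paths cancel to give an element of $\CH_\omega$. The next lemma excludes this for every second order law.

\begin{lemma}\label{cancel}
With probability one, for every $n$,
$$\spn\{X_{11},\ldots,X_{1n}\}\cap\CH_\omega=\spn\{X_{1a}:\ a\le n,\ X_{1a}\in\CH_\omega\}.$$
\end{lemma}

\noindent Proof: If the identity fails, some $X_{1a}$ lies in $(F+\CH_\omega)\setminus\CH_\omega$, where $F$ is the span of the other $n-1$ paths. By independence it is enough to prove
\begin{equation}\label{diffuse}
\Pr\big(X_1\in(F+\CH_\omega)\setminus\CH_\omega\big)=0
\end{equation}
for each fixed finite dimensional $F$. Passing to a complement of $F\cap\CH_\omega$ in $F$, we may assume that $F\cap\CH_\omega=\{0\}$.

Let $\Omega_t$ be the event that $X_1=Y+W$ with $Y\in F$, $\|Y\|\le t$ and $\|W\|_\omega\le t$. Addition is a continuous injection on the compact set of such pairs, so $Y$ is measurable on $\Omega_t$. Set $Y=0$ off $\Omega_t$. For $b\in\CH_1$ put $\|b\|_*^2=\sum_j\lambda_j\omega_j^{-1}\la b,\phi_j\ra^2$. Then $|\la b,W\ra|\le t\|b\|_*$ on $\Omega_t$. Also $\E\la b,X_1\ra^2\le\|b\|_*^2$, because $\omega_j\le1$. Hence
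$$\E\la b,Y\ra^2\le(1+t)^2\|b\|_*^2 .$$

Suppose $Y$ is not almost surely zero. Then $\E[Y\otimes Y]$ has a unit eigenvector $y\in F$ with eigenvalue $\sigma>0$, and $\sigma\la b,y\ra^2\le(1+t)^2\|b\|_*^2$ for all $b$. Take $b=\sum_{j\le N}\omega_j\lambda_j^{-1}\la y,\phi_j\ra\phi_j$ and let $N\to\infty$. This gives $\|y\|_\omega^2\le(1+t)^2/\sigma$, contradicting $F\cap\CH_\omega=\{0\}$. Thus $X_1\in\CH_\omega$ almost surely on each $\Omega_t$, which proves (\ref{diffuse}). \qed

Put $X_1'=X_1$ if $X_1\in\CH_\omega$, and $X_1'=0$ otherwise. This is a random element of the separable Hilbert space $\CH_\omega$. Let $\CM_\omega$ be the closed linear span, in $\CH_\omega$, of the support of its law, and define
\begin{equation}\label{delta}
\delta_\omega=\inf\{\|\tilde f_k-h\|_\omega:\ h\in\CM_\omega\}.
\end{equation}
Our main result identifies $\delta_\omega$ as the smallest attainable error.

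\begin{theorem}\label{main}
\begin{enumerate}
\item Let $\{\hat h_n\}$ be any sequence of estimators. For $\pi$-almost every $Q$, the following holds almost surely under $P_Q$, for every $n$. Either $L_\omega(\hat h_n,Q)=\infty$, or $\hat h_n$ is a linear combination of the observed paths that lie in $Q\CH_\omega$. In both cases
$$L_\omega(\hat h_n,Q)\ge\delta_\omega .$$
\item There are estimators for which $L_\omega(\hat h_n,Q)\to\delta_\omega$ in probability under $P_Q$, uniformly over all orthogonal $Q$.
\end{enumerate}
\end{theorem}

\noindent Proof: For the first part, take $O\sim\pi$ independent of the $(X_{1a},X_{2a})$. Condition on these variables and apply Theorem \ref{span} with $x_a=X_{1a}$, treating the $X_{2a}$ as constants in $\hat h_n$. By Fubini's theorem, for $\pi$-almost every $Q$, almost surely $Q^*\hat h_n$ is either outside $\CH_\omega$ or in $\spn\{X_{11},\ldots,X_{1n}\}$. Outside $\CH_\omega$ the loss is infinite. Otherwise Lemma \ref{cancel} gives the stated representation, so $Q^*\hat h_n\in\CM_\omega$ and the loss is at least $\delta_\omega$.

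For the second part, list the finitely supported rational sequences as $c^{(1)},c^{(2)},\ldots$, allowing repetitions, with $c^{(p)}$ supported in $\{1,\ldots,p\}$. Put
$$D_p=\min_\pm\Big\|\sum_ac_a^{(p)}X_{1a}\pm\tilde f_k\Big\|_\omega .$$
An infinite sample is almost surely dense in the support of its law. Applied to $X_1'$ and combined with Lemma \ref{cancel}, this shows that $\inf_pD_p=\delta_\omega$ almost surely. It remains to select a good index $p$ from the data.

Let $\CG_n$ be generated by $\la X_{1a},X_{1b}\ra$ and $X_{2a}$ for $a,b\le n$. These variables are observable and do not depend on $Q$. Let $\CG_\infty$ be the completion of the $\sigma$-field generated by all the $\CG_n$. We show that each $D_p$ is $\CG_\infty$-measurable.

Since $S_1$ is injective, the $X_{1a}$ almost surely span a dense subspace. Let $\Theta$ be the random orthogonal operator taking their Gram--Schmidt basis to $\{e_j\}$. Each $\Theta X_{1a}$ is a Borel function of the inner products. By the strong law of large numbers, $\Theta S_1\Theta^*$ and $\Theta S_{12}$ are $\CG_\infty$-measurable. So is
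$$\Theta R=\lim_{\alpha\downarrow0}(\Theta S_1\Theta^*+\alpha I)^{-1/2}\,\Theta S_{12}\,(S_2+\alpha I)^{-1/2},$$
where the limit holds in operator norm because $R$ is compact. The eigenprojections of $\Theta S_1\Theta^*$ and $\Theta RR^*\Theta^*$ for nonzero eigenvalues are fixed continuous functions of these operators. Hence the pair $\pm\Theta\tilde f_k$ and the norm $\|\Theta^*\cdot\|_\omega$ are $\CG_\infty$-measurable, and therefore so is $D_p$.

Let $Y_p=\min(1,D_p-\delta_\omega)$, and let $\hat p_n$ be the first minimizer of $\E[Y_p\mid\CG_n]$ over $p\le n$. For every $q$, martingale convergence gives
$$\limsup_n\E Y_{\hat p_n}=\limsup_n\E\min_{p\le n}\E[Y_p\mid\CG_n]\le\E\min_{p\le q}Y_p .$$
The right side tends to zero as $q\to\infty$. The estimator $\sum_ac_a^{(\hat p_n)}QX_{1a}$ has loss $D_{\hat p_n}$ for every $Q$, which proves the second part. \qed

Consistent estimation over the model is thus possible if and only if $\tilde f_k\in\CM_\omega$. In the standard cases this becomes a condition on the paths alone.

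\begin{corollary}\label{cases}
\begin{enumerate}
\item If $\Pr(X_1\in\CH_\omega)=0$, then $\delta_\omega=\|\tilde f_k\|_\omega$, and in the first part of Theorem \ref{main} every nonzero estimate has infinite loss.
\item If $\Pr(X_1\in\CH_\omega)=1$, then $\delta_\omega=0$.
\item If the $Z_j$ are independent, one of these two cases holds, and it is the second exactly when $\sum_j\E\min(1,\omega_jZ_j^2)<\infty$. For Gaussian $X_1$ this condition is $d(\omega)<\infty$.
\end{enumerate}
\end{corollary}

\noindent Proof: In the first case $\CM_\omega=\{0\}$.

In the second case, let $y\in\CH_\omega$ be orthogonal to $\CM_\omega$ in $\CH_\omega$. Then $\sum_ja_jZ_j=0$ almost surely, where $a_j=\omega_j\lambda_j^{-1/2}\la y,\phi_j\ra$. Since $\sum_ja_j^2\le\|y\|_\omega^2$, the series also converges in mean square, and its variance $\sum_ja_j^2$ must vanish. So $y=0$ and $\CM_\omega=\CH_\omega$.

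The third statement follows from Kolmogorov's zero-one law and three series theorem, applied to $\|X_1\|_\omega^2=\sum_j\omega_jZ_j^2$. For Gaussian scores we use $\omega_j\E\min(1,Z_1^2)\le\E\min(1,\omega_jZ_j^2)\le\omega_j$. \qed

For the RKHS norm $d(\omega)=\infty$, so every Gaussian law falls under the first case. Independent scores with $\Pr(Z_j=j)=\Pr(Z_j=-j)=1/(2j^2)$, and $Z_j=0$ otherwise, fall under the second.

Every intermediate RKHS error also occurs. Let $\gamma_0,\gamma_1,\ldots$ be standard normal and let $B$ be Bernoulli$(1/2)$, all independent. Take $Z_1=\gamma_1$, $Z_j=\sqrt2B\gamma_j$ for $j\ge2$, and $X_2=Z_1\cos t+Z_2\sin t+\gamma_0$. Then $\CM_\omega=\spn\{\phi_1\}$ and $f_1=\phi_1\cos t+\phi_2\sin t$, so $\delta_\omega=|\sin t|$.

We turn next to the operator $TT^*$. To be compared with $TT^*$, an estimate must at least act on the RKHS. An operator estimator will mean a bounded operator $\hat A$ on $\CH_1$ such that $\hat Au$ is a Borel function of the data for each $u$.

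\begin{theorem}\label{operator}
Take $\omega\equiv1$ and suppose that $\Pr(X_1\in\CH(K_1))=0$. Let $\hat A$ be any operator estimator. For $\pi$-almost every $Q$, almost surely under $P_Q$, the operator $Q^*\hat AQ$ maps $\CH(K_1)$ into itself only if it is a multiple of the identity. In that event
$$\|Q^*\hat AQ-TT^*\|\ge\rho_1^2/2$$
in the operator norm of $\CH(K_1)$. The constant estimator $(\rho_1^2/2)I$ attains this bound.
\end{theorem}

\noindent Proof: Put $B=Q^*\hat AQ$, and let $u$ be one of the countably many vectors $\phi_i$ and $\phi_i+\phi_j$. Apply Theorem \ref{span} conditionally, as before, to the $n+1$ vectors $X_{11},\ldots,X_{1n},u$ and the map
$$(y_1,\ldots,y_{n+1})\mapsto\hat A(y_1,\ldots,y_n;X_{21},\ldots,X_{2n})\,y_{n+1}.$$
Outside a null set, $Bu\in\CH(K_1)$ then implies $Bu-cu\in\spn\{X_{11},\ldots,X_{1n}\}$ for some scalar $c$. This vector also belongs to $\CH(K_1)$, so it is zero by Lemma \ref{cancel}.

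Thus, if $B$ preserves $\CH(K_1)$, all the $\phi_i$ and $\phi_i+\phi_j$ are eigenvectors of $B$, and so $B=cI$. The spectrum of the compact operator $TT^*$ has minimum $0$ and maximum $\rho_1^2$. Hence $\|cI-TT^*\|=\max(|c|,|c-\rho_1^2|)$. \qed

\section{The Tikhonov and TSVD Estimators}

The estimator in Theorem \ref{main} uses knowledge of $P$. When $d(\omega)<\infty$, the ordinary regularized estimators suffice.

Let $\hat S_i$ and $\hat S_{12}$ be the sample covariance operators. For Tikhonov regularization put $\hat D_i=\hat S_i+\alpha I$. For TSVD regularization let $\hat D_i$ retain the $m_i$ leading terms of the spectral expansion of $\hat S_i$. With $\dag$ denoting the Moore--Penrose inverse, set
$$\hat R=\hat D_1^{1/2\dag}\hat S_{12}\hat D_2^{1/2\dag},$$
and let $(\hat\rho_k,\hat f_k,\hat g_k)$ be its $k^{th}$ singular triple. Both estimators of King \cite{King} can be written as $\hat D_1^{1/2}\hat R\hat R^*\hat D_1^{1/2\dag}$. Their $k^{th}$ eigenfunction is
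\begin{equation}\label{king}
\hat h_n=\hat D_1^{1/2}\hat f_k .
\end{equation}

For fixed $\alpha$, the law of large numbers gives $\hat R\to B_1RB_2$ almost surely in operator norm, where $B_i=S_i^{1/2}(S_i+\alpha I)^{-1/2}$. For fixed truncation levels at gaps of the spectra, the same holds with spectral projections as the $B_i$. As the regularization is removed, $B_i\to I$ strongly, so $B_1RB_2\to R$ in norm by compactness. Consequently, if $\alpha\to0$, or if the truncation levels run through the gaps, sufficiently slowly, then
\begin{equation}\label{tuning}
\|\hat R-R\|+\|\hat D_1-S_1\|\to0\quad\text{in probability.}
\end{equation}
Convergence of this kind was established for Tikhonov regularization by Fukumizu et al.\ \cite{FBG}. No further tuning is needed for the stronger norms.

\begin{theorem}\label{upgrade}
Under (\ref{tuning}), the estimator (\ref{king}) satisfies $\min_\pm\|\hat h_n\pm\tilde f_k\|_\omega\to0$ in probability for every filter with $d(\omega)<\infty$.
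\end{theorem}

\noindent Proof: Since $\rho_k$ is simple, $\hat\rho_k\to\rho_k$ and, with a suitable choice of signs, $\hat f_k\to f_k$ in probability. Hence $\hat h_n\to\tilde f_k$ in $\CH_1$. This controls any fixed number of terms in (\ref{norm}).

For the remaining terms we use, on $\{\hat\rho_k>0\}$, the bound
\begin{equation}\label{coord}
\la\hat h_n,\phi_j\ra^2\le\hat\rho_k^{-2}\la\phi_j,\hat S_1\phi_j\ra .
\end{equation}
In the TSVD case it follows from $\hat D_1\le\hat S_1$ and $\hat\rho_k\le1$. In the Tikhonov case $\hat h_n=\hat\rho_k^{-1}\hat S_{12}b$, where $b=\hat D_2^{-1/2}\hat g_k$ satisfies $\la b,\hat S_2b\ra\le1$. The Cauchy--Schwarz inequality for sample covariances then gives (\ref{coord}).

Finally,
$$\E\sum_{j>J}\omega_j\lambda_j^{-1}\la\phi_j,\hat S_1\phi_j\ra\le\sum_{j>J}\omega_j$$
for every $n$. This bound and the corresponding tail of $\|\tilde f_k\|_\omega^2$ both vanish as $J\to\infty$. \qed

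For Gaussian processes and strong filters, Corollary \ref{cases} and Theorem \ref{upgrade} cover complementary cases. Either both regularized estimators are consistent, or no estimator is. For instance, if $X_1$ is Brownian motion, the weights can be estimated consistently over the model in the norm of ${\rm Im}(S_1^{s/2})$ if and only if $s<1/2$.

\section{Asymptotics for the Regularized RKHS Norms}

King \cite{King} replaces the isometry $S_1^{1/2}$ by $(S_1+\alpha I)^{1/2}$, or by a truncation, in order to obtain computable operators. The same replacement can be made in the loss, and it produces the Tikhonov and TSVD filters of Section 2. The next theorem shows how closely these may approach the RKHS norm with $n$ observations.

\begin{theorem}\label{risk}
Let $X$ be Gaussian with $\rho_1<1$. Let $\omega^{(n)}$ be filters such that $\omega^{(n)}_j\to1$ for each $j$, $d_n=d(\omega^{(n)})<\infty$, and $d_n/n\to\tau\in[0,\infty]$. Then
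$$\lim_{n\to\infty}\ \inf_{\hat h_n}\ \sup_Q\ \E_QL_{\omega^{(n)}}(\hat h_n,Q)^2=\frac{\tau}{1+\tau},$$
where the right side is $1$ if $\tau=\infty$.
\end{theorem}

\noindent Proof: We write $\omega$ for $\omega^{(n)}$. Note that $\|S_1^{1/2}f\|_\omega\le\|f\|$ for all $f$. In particular the zero estimator has risk at most $1$, which is the upper bound for $\tau=\infty$.

Suppose $\tau<\infty$ and put $\kappa=1/(1+\tau)$. Fix a small $\alpha>0$. From the first $n_0=\lfloor\sqrt n\rfloor$ observations compute $\hat b=\hat D_1^{-1/2}\hat f_k$ with Tikhonov regularization, setting $\hat b=0$ unless $\hat\rho_k$ is positive and simple. Define
$$\hat h_n=\frac{\kappa}{n-n_0}\sum_{n_0<a\le n}\la\hat b,X_{1a}\ra X_{1a}.$$
This rule is equivariant up to sign, so its risk may be computed at $Q=I$.

Let $\hat p=S_1^{1/2}\hat b$, with coordinates $\hat p_j=\la\hat p,\phi_j\ra$. Given $\hat b$, the mean of $\hat h_n$ is $\kappa S_1^{1/2}\hat p$. For a new observation, the variance of $Z_j\sum_i\hat p_iZ_i$ is $\|\hat p\|^2+\hat p_j^2$. The conditional risk is therefore at most
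$$\min_\pm\|\kappa\hat p\pm f_k\|^2+\kappa^2\|\hat p\|^2\,\frac{d_n+1}{n-n_0}.$$
We have $\|\hat p\|^2\le\lambda_1/\alpha$. By Section 6, $\hat p$ converges up to sign to $B_1f_k(\alpha)$, where $f_k(\alpha)$ is the $k^{th}$ left singular vector of $B_1RB_2$. This limit tends to $\pm f_k$ as $\alpha\downarrow0$. Letting first $n\to\infty$ and then $\alpha\downarrow0$ bounds the upper limit of the minimax risk by $(1-\kappa)^2+\kappa^2\tau=\tau/(1+\tau)$.

For the lower bound we may assume $\tau>0$. We integrate by parts on an orthogonal group, in the manner of the van Trees inequality (Gill and Levit \cite{GL}). It suffices to consider estimators $\hat h_n$ with maximum risk $r_n\le1$.

Fix $\eta\in(0,1)$. Choose $J$ and a unit vector $p\in\spn\{\phi_1,\ldots,\phi_J\}$ with $\|p-f_k\|\le\eta$, and put $b=S_1^{-1/2}p$. For each $n$ choose $N>J$ such that
$$D=\sum_{J<j\le N}\omega_j\ge d_n-J-1 .$$
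Then $D\to\infty$ and $D/n\to\tau$. Let $O$ be independent of the $(X_{1a},X_{2a})$ and Haar distributed on the orthogonal group of $\spn\{\phi_1,\ldots,\phi_N\}$, acting as the identity on the complement. Define
$$v=O^*\hat h_n\big((OX_{1a},X_{2a})_{a\le n}\big),\qquad z_j=\lambda_j^{-1/2}\la v,\phi_j\ra,$$
$$y=\la b,v\ra=\sum_{i\le J}\la p,\phi_i\ra z_i,$$
and put
$$\Delta_1^2=\E(|y|-1)^2,\qquad \Delta_2^2=\E\sum_{J<j\le N}\omega_jz_j^2 .$$
Replacing $\tilde f_k$ by $S_1^{1/2}p$ changes the loss by at most $\eta$. Also $\sum_{i\le J}(z_i\pm\la p,\phi_i\ra)^2\ge(|y|-1)^2$ for either sign. Hence
\begin{equation}\label{split}
\Big(\min_{i\le J}\omega_i\Big)\Delta_1^2+\Delta_2^2\le(\sqrt{r_n}+\eta)^2\le4 .
\end{equation}
The minimum tends to $1$, and we take $n$ large enough for it to be positive.

For $J<j\le N$ let
\begin{equation}\label{generator}
A_j=\sqrt{\lambda_j}\,(b\otimes\phi_j-\phi_j\otimes b).
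\end{equation}
By Lemma \ref{score} in the appendix, the sample likelihood ratio $\ell_{j,t}$ of $P_{\exp(tA_j)}$ to $P$ has a mean square derivative $s_j$ at $t=0$. Moreover $\E s_j^2=n\iota_j$, where $\iota_j$ does not depend on $n$ and $\iota_j\to1$.

Write $g=\exp(tA_j)$. Replacing $O$ by $Og^*$ and each $X_{1a}$ by $gX_{1a}$ replaces $v$ by $gv$. Since $Og^*$ is again Haar distributed,
\begin{equation}\label{haar}
\E\,\Phi(e^{tA_j}v)=\E[\Phi(v)\,\ell_{j,t}]
\end{equation}
whenever either side is defined.

Let $\psi(y)=y/(|y|+\eta)$, so that $|\psi|\le1$, $0\le\psi'\le1/\eta$ and $y\psi(y)\ge|y|-\eta$. For $j$ with $\omega_j>0$ take $\Phi(v)=\psi(y)z_j$. Along the flow $e^{tA_j}v$ we have $\dot z_j=y$ and $\dot y=-\lambda_j\|b\|^2z_j$. The derivative of $\Phi$ along the flow is therefore bounded by a constant times $1+y^2+z_j^2$, which is integrable by (\ref{split}). As $\Phi(v)$ is square integrable, both sides of (\ref{haar}) may be differentiated at $t=0$. This gives
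$$\E[y\psi(y)]=\lambda_j\|b\|^2\,\E[\psi'(y)z_j^2]+\E[\psi(y)z_js_j].$$

Multiply by $\omega_j/D$, sum over $j$, and apply the Cauchy--Schwarz inequality to obtain
$$\E|y|-\eta\le\frac{\lambda_1\|b\|^2\Delta_2^2}{\eta D}+\frac{\Delta_2}{D}\Big(n\sum_{J<j\le N}\omega_j\iota_j\Big)^{1/2}=\frac{\Delta_2}{\sqrt\tau}+o(1).$$
The last step uses $D^{-1}\sum_{J<j\le N}\omega_j\iota_j\to1$, which holds because $\omega_j\le1$, $\iota_j\to1$ and $D\to\infty$. Since $\E|y|\ge1-\Delta_1$, another application of Cauchy--Schwarz together with (\ref{split}) yields
$$1-\eta\le\Delta_1+\Delta_2/\sqrt\tau+o(1)\le(1+1/\tau)^{1/2}(\sqrt{r_n}+\eta)+o(1).$$
Letting $n\to\infty$ and then $\eta\downarrow0$ gives $\liminf r_n\ge\tau/(1+\tau)$. \qed

The limit depends neither on $\rho_k$ nor on the smoothness of $\tilde f_k$. As an example, let $X_1$ be Brownian motion on $[0,1]$. The Tikhonov filter with parameter $\beta$ then has $d(\omega)\sim1/(2\sqrt\beta)$. For $\beta=c/n^2$, the minimax risk in the norm $\|(S_1+\beta I)^{-1/2}\cdot\|$ converges to $1/(1+2\sqrt c)$.

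\section{Conclusion}

The vectors $f_k\in\CH_1$ and $\tilde f_k\in\CH(K_1)$ correspond under an isometry, but they pose different estimation problems. The first can be estimated consistently for every law considered here. The second has the irreducible error (\ref{delta}), because the isometry itself is unknown.

For Gaussian processes, the RKHS norm cannot be used to choose between Tikhonov and TSVD regularization. The eigenfunctions (\ref{king}) lie in the span of the paths, so by Lemma \ref{cancel} both have infinite RKHS norm. Theorems \ref{main} and \ref{operator} show that no other estimator repairs this. Limit theory of the kind developed in \cite{King} must therefore be formulated in a weaker norm, and Theorems \ref{upgrade} and \ref{risk} show which ones are available. Taking $\CH_2=\mathbb R$ shows likewise that the RKHS consistency results of \cite{BCC} have no counterpart for a completely unknown Gaussian covariance.

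Two limits of these results should be noted. The lower bounds do not cover models that exclude the rotations, such as a model in which the RKHS is a known Sobolev space. Also, when $d(\omega)=\infty$ our estimator attaining $\delta_\omega$ depends on $P$, and we do not claim that one estimator attains it for all laws.

\section{Appendix: The Score of a Rotation}

Here we prove the likelihood result used in Section 7. The vectors $p$ and $b$ and the operators $A_j$ are as in (\ref{generator}).

\begin{lemma}\label{score}
Let $X$ be Gaussian with $\rho_1<1$, and let $j>J$. Then $P_{\exp(tA_j)}^{\otimes n}$ has a density $\ell_{j,t}$ with respect to $P^{\otimes n}$, and $t\mapsto\ell_{j,t}$ is differentiable in mean square at $0$. Its derivative $s_j$ satisfies $\E s_j^2=n\iota_j$, where $\iota_j<\infty$ does not depend on $n$ and $\iota_j\to1$ as $j\to\infty$.
\end{lemma}

\noindent Proof: Given $X_2$, the sequence $(Z_i)$ has covariance $C=I-RR^*$ in the basis $\{\phi_i\}$, and $C\ge(1-\rho_1^2)I$. Let $Z=(Z_1,\ldots,Z_j)'$ and $\Xi=(X_2,(Z_i)_{i>j})$. Given $\Xi$, the vector $Z$ is normal with mean $m=\E[Z\mid\Xi]$ and a constant covariance $\Sigma$. By the Schur complement formula, $\Sigma^{-1}$ is the leading $j\times j$ block of $C^{-1}$. The vector $\zeta=\Sigma^{-1}(Z-m)$ satisfies
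\begin{equation}\label{dual}
\E[\zeta\zeta']=\Sigma^{-1},\qquad\E[Z\zeta']=I .
\end{equation}

Identify $p$ and $q=S_1^{-1}p$ with their first $j$ coordinates, and let $\varepsilon_j$ be the last coordinate vector of $\mathbb R^j$. The rotation $\exp(tA_j)$ fixes $\Xi$ and acts on $Z$ as $e^{tM}$, where
$$MZ=(p'Z)\,\varepsilon_j-\lambda_jZ_j\,q .$$
Since $p_j=q_j=0$, the matrix $M$ has trace zero, and $e^{tM}$ has determinant one. The log likelihood ratio for one observation is thus
$$\tfrac12(Z-m)'\Sigma^{-1}(Z-m)-\tfrac12(e^{-tM}Z-m)'\Sigma^{-1}(e^{-tM}Z-m).$$

Let $G$ be the sum of $\|Z\|^2+\|m\|^2$ over the sample. For $0<|t|\le1$ we have $|\ell_{j,t}-1|/|t|\le cGe^{c|t|G}$ with a constant $c$. As $G$ is a quadratic form in finitely many Gaussian variables, this bound is square integrable for small $|t|$. Dominated convergence gives mean square differentiability. The derivative $s_j$ is the sum of $n$ independent copies of
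$$\zeta'MZ=(p'Z)\,\zeta_j-\lambda_jZ_j\,(q'\zeta).$$

By (\ref{dual}), each of the two products has independent centered Gaussian factors. So the mean is zero, and $\E s_j^2=n\iota_j$ with $\iota_j=\E(\zeta'MZ)^2$. The first product has second moment $\la\phi_j,C^{-1}\phi_j\ra$, which tends to $1$ because $C^{-1}-I$ is compact. The second term has second moment at most $\lambda_j^2\|q\|^2/(1-\rho_1^2)$, which tends to $0$. Hence $\iota_j\to1$. \qed

\begin{thebibliography}{99}
\bibitem{Baker} Baker, C. R. (1973). Joint measures and cross-covariance operators. {\em Trans. Amer. Math. Soc.} 186, 273--289.
\bibitem{BCC} Berrendero, J. R., Cholaquidis, A. and Cuevas, A. (2020). On a general definition of the functional linear model. arXiv:2011.05441.
\bibitem{BM} Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. {\em Z. Wahrsch. Verw. Gebiete} 57, 103--128.
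\bibitem{DS} Dinuzzo, F. and Sch\"olkopf, B. (2012). The representer theorem for Hilbert spaces: a necessary and sufficient condition. arXiv:1205.1928.
\bibitem{Driscoll} Driscoll, M. F. (1973). The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process. {\em Z. Wahrsch. Verw. Gebiete} 26, 309--316.
\bibitem{EH} Eubank, R. L. and Hsing, T. (2008). Canonical correlation for stochastic processes. {\em Stochastic Process. Appl.} 118, 1634--1661.
\bibitem{FBG} Fukumizu, K., Bach, F. R. and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis. {\em J. Mach. Learn. Res.} 8, 361--383.
\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli} 1, 59--79.
\bibitem{HMW} He, G., M\"uller, H.-G. and Wang, J.-L. (2003). Functional canonical analysis for square integrable stochastic processes. {\em J. Multivariate Anal.} 85, 54--77.
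\bibitem{Hotelling} Hotelling, H. (1936). Relations between two sets of variates. {\em Biometrika} 28, 321--377.
\bibitem{King} King, D. B. (2015). Regularized functional canonical correlation analysis for stochastic processes. arXiv:1502.02291.
\bibitem{LMS} Leurgans, S. E., Moyeed, R. A. and Silverman, B. W. (1993). Canonical correlation analysis when the data are curves. {\em J. Roy. Statist. Soc. Ser. B} 55, 725--740.
\bibitem{LB} Luki\'c, M. N. and Beder, J. H. (2001). Stochastic processes with sample paths in reproducing kernel Hilbert spaces. {\em Trans. Amer. Math. Soc.} 353, 3945--3969.
\bibitem{Steinwart} Steinwart, I. (2014). Convergence types and rates in generic Karhunen--Lo\`eve expansions with applications to sample path properties. arXiv:1403.1040.
\bibitem{WKZ} Warmuth, M. K., Kot{\l}owski, W. and Zhou, S. (2014). Kernelization of matrix updates, when and how? {\em Theoret. Comput. Sci.} 558, 159--178.
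\end{thebibliography}

\end{document}
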